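\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hi}{\mathbb{H}}
\newcommand{\Sg}{\mathbb{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\zr}{\zeta_{\mathrm{R}}}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title[Linear processes with a general memory operator]
{Sharp limit theorems for Hilbert space-valued linear processes with a general memory operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a mean square convergent series $X_k=\sum_{j\ge0}(j+1)^{-N}\varepsilon_{k-j}$ in a separable Hilbert space, and normalize its partial sums by $n^{N-\frac32I}$. For centered i.i.d.\ innovations and an arbitrary bounded operator $N$, we characterize convergence of the finite-dimensional distributions, together with second moments, to a Gaussian limit. Besides an operator fractional Brownian motion, the limit may contain an independent Brownian motion whose covariance involves the Riemann zeta function of $N$. If in addition $n^{N-I}\to0$ strongly, the central and the functional central limit theorem are both equivalent to $E\|(I-N)^{-1}\varepsilon_0\|^2<\infty$. For stationary ergodic martingale difference innovations and normal $N$ with spectral measure carried by $\frac12<\re z<1$, we find the optimal spectral weight for the functional central limit theorem.
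\end{abstract}
\maketitle

\section{Introduction}
Let $\Hi$ be a complex separable Hilbert space, $N$ a bounded operator on $\Hi$, and $x^{N}=\exp(N\log x)$ for $x>0$. The subject of this paper is the linear process
\[
X_k=\sum_{j=0}^{\infty}(j+1)^{-N}\varepsilon_{k-j},\qquad k\in\Z .
\]
The innovations $\varepsilon_k$ are centered, and either i.i.d.\ or stationary ergodic martingale differences. We assume throughout that the series converges in mean square, that is,
\begin{equation}\label{exist}
\tau^2:=\sum_{k=1}^\infty E\|k^{-N}\varepsilon_0\|^2<\infty .
\end{equation}
Let $S_n=X_1+\dots+X_n$, and let $\zeta_n$ be the polygonal line on $[0,1]$ with $\zeta_n(m/n)=S_m$. We ask when
\[
Y_n=n^{-H}\zeta_n,\qquad H=\tfrac32I-N,
\]
converges in distribution, and to what.

Linear processes whose coefficients have summable operator norms obey limit theorems at the rate $\sqrt n$; see Merlev\`ede, Peligrad and Utev (1997) and Ra\v{c}kauskas and Suquet (2010). Under long range dependence, Ra\v{c}kauskas and Suquet (2011) treated a self-adjoint memory operator commuting with the innovation covariance. Characiejus and Ra\v{c}kauskas (2013, 2014) treated real multiplication operators.

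The closest earlier work is D\"uker (2018). There $N$ is normal, so that a unitary map $U:\Hi\to L_2(\Sg,\mu)$ turns it into multiplication by a bounded function $d$, and $h=\re d$ takes values in $(\frac12,1)$. Put $\sigma^2(s)=E|(U\varepsilon_0)(s)|^2$. Then (\ref{exist}) means $\int\sigma^2/(2h-1)\,d\mu<\infty$. For i.i.d.\ innovations, D\"uker proves that $Y_n$ converges in $C([0,1],\Hi)$ if
\begin{equation}\label{dueker}
E\Big(\int_\Sg\frac{|U\varepsilon_0|^2}{(1-h)^2}\,d\mu\Big)^{p/2}<\infty,\qquad
\int_\Sg\frac{\sigma^2}{(1-h)(2h-1)}\,d\mu<\infty,
\end{equation}
where either $p>2$, or $p=2$ and $\operatorname{ess\,sup}h<1$. Her central limit theorem assumes (\ref{dueker}) with $p=2$.

Since then, Durand and Roueff (2022) have defined fractionally integrated processes with a bounded memory operator and characterized their existence in the normal case. D\"uker and Zoubouloglou (2025) study sample autocovariances for self-adjoint memory operators. D\"uker, Ruiz-Medina and Zoubouloglou (2026) treat nonlinear functions of Gaussian sequences whose spectral density operators share an eigenbasis. Their functional limit theorem requires the scaling exponents to stay away from $\frac12$. This boundary is already delicate for real linear processes. Second moments suffice for martingale difference innovations when the Hurst index exceeds $\frac12$, but at $\frac12$ they may not suffice even for i.i.d.\ innovations; see Dedecker, Merlev\`ede and Peligrad (2011).

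We prove three results.

First, for i.i.d.\ innovations and an \emph{arbitrary} bounded $N$, we give a necessary and sufficient condition for finite-dimensional convergence, with second moments, to a Gaussian process, and we identify every such limit. A Brownian term that is absent in the normal case can appear. For Gaussian innovations this also characterizes convergence in $C([0,1],\Hi)$. For other innovations and arbitrary $N$, our tightness conditions are only sufficient.

Second, suppose that $n^{N-I}\to0$ strongly. This covers D\"uker's operators, as well as non-normal operators whose spectrum meets the line $\re z=1$. For i.i.d.\ innovations, the central and the functional central limit theorem are then equivalent to a single second moment condition. In D\"uker's setting it reads
\begin{equation}\label{iidweight}
\int_\Sg\frac{\sigma^2}{|1-d|^2}\,d\mu<\infty .
\end{equation}

Third, in D\"uker's setting we replace independence by the martingale property. Condition (\ref{iidweight}) still gives the central limit theorem, but it does not always give the functional one. The latter holds under
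\begin{equation}\label{mdweight}
\int_\Sg\frac{\sigma^2}{|1-d|\,(1-h)}\,d\mu<\infty ,
\end{equation}
and this weight is optimal. Since $|1-d|\ge1-h$, both (\ref{iidweight}) and (\ref{mdweight}) follow from the first condition in (\ref{dueker}) with $p=2$.

Section \ref{sec:main} states the theorems, and Section \ref{sec:app} applies them to three convolution operators. Section \ref{sec:prelim} collects the tools, which are proved in the appendix. The theorems are proved in Section \ref{sec:proofs}.

\section{Main results}\label{sec:main}
Gaussian laws and covariances refer to the real inner product $(v,w)=\re\langle v,w\rangle$. Let $\M$ be the Hilbert space of centered square-integrable $\Hi$-valued random variables, and write $\|\xi\|_p=(E\|\xi\|^p)^{1/p}$. For $\xi,\xi'\in\M$, the operator $\Cov(\xi,\xi')v=E[(\xi',v)\xi]$ has trace $E(\xi,\xi')$ and trace norm at most $\|\xi\|_2\|\xi'\|_2$. We abbreviate $\Cov(\xi,\xi)$ to $\Cov(\xi)$.

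Let $\zr$ be the Riemann zeta function. We put
\[
A=I-N,\qquad Z=(I-N)\zr(N).
\]
Here $Z$ means the entire function $(1-z)\zr(z)$, whose value at $1$ is $-1$, applied to $N$. Let $x_+^A=x^A$ for $x>0$ and $x_+^A=0$ for $x\le0$. For $\eta\in\M$, let $W_\eta$ be a two-sided Brownian motion in $\Hi$ with covariance $\Cov(\eta)$, and define the operator fractional Brownian motion
\[
G_\eta(t)=\int_\R\big[(t-x)_+^A-(-x)_+^A\big]\,dW_\eta(x).
\]
By Lemma \ref{lem:kernel}, the integral exists in all the cases below.

\begin{theorem}\label{thm:general}
Let $N$ be any bounded operator, and let the innovations be i.i.d.\ and satisfy (\ref{exist}). The following are equivalent.
\begin{itemize}
\item[(i)] The finite-dimensional distributions of $Y_n$ converge to those of a centered Gaussian process $Y$, and $E\|Y_n(t)\|^2\to E\|Y(t)\|^2$ for all $t\in[0,1]$.
\item[(ii)] There is $\eta\in\M$ with $A\eta=\varepsilon_0$ such that
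\begin{itemize}
\item[(a)] $x^A\eta\to0$ weakly in $\M$ as $x\downarrow0$;
\item[(b)] $\Cov(x^A\eta)$ converges in trace norm to some $\Gamma$ as $x\downarrow0$;
\item[(c)] $E\big[\|n^{-A}\eta\|^2\,1\{\|n^{-A}\eta\|>\delta\sqrt n\}\big]\to0$ for every $\delta>0$.
\end{itemize}
\end{itemize}
In this case $\eta$ is unique, and $Y$ is distributed as
\[
G_\eta+ZB,
\]
where $B$ is a Brownian motion with covariance $\Gamma$, independent of $G_\eta$. The term $ZB$ vanishes only if $\Gamma=0$. The convergence holds in $C([0,1],\Hi)$ if, in addition,
\begin{equation}\label{tightcond}
\sup_{0<x\le1}E\|x^A\eta\|^p<\infty\ \text{ for some }p>2,
\quad\text{or}\quad
E\sup_{0<x\le1}\|x^A\eta\|^2<\infty .
\end{equation}
For Gaussian innovations, $Y_n$ converges in distribution in $C([0,1],\Hi)$ if and only if some $\eta\in\M$ with $A\eta=\varepsilon_0$ satisfies (a) and (b).
\end{theorem}

Condition (b) implies $a^A\Gamma(a^A)^*=\Gamma$ for all $a>0$. Hence $ZB$, like $G_\eta$, is operator self-similar with scaling family $\{a^H\}$.

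Under a stability assumption on $N$, neither convergence of moments nor a separate tightness condition is needed.

\begin{theorem}\label{thm:stable}
Let the innovations be i.i.d.\ and satisfy (\ref{exist}). Suppose that $n^{N-I}v\to0$ for every $v\in\Hi$. Then $I-N$ is injective, and the following are equivalent.
\begin{itemize}
\item[(i)] $\|n^{-H}S_n\|$ is bounded in probability.
\item[(ii)] $n^{-H}S_n$ converges in distribution in $\Hi$.
\item[(iii)] $n^{-H}\zeta_n$ converges in distribution in $C([0,1],\Hi)$.
\item[(iv)] $\varepsilon_0$ lies almost surely in the range of $I-N$, and $E\|(I-N)^{-1}\varepsilon_0\|^2<\infty$.
\end{itemize}
The limit in (iii) is $G_\eta$ with $\eta=(I-N)^{-1}\varepsilon_0$.
\end{theorem}

For normal $N$ with $h<1$ almost everywhere, the stability assumption holds by dominated convergence, and (iv) is (\ref{iidweight}). The last theorem concerns dependent innovations.

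\begin{theorem}\label{thm:mart}
Let $N$ be normal with $\frac12<h<1$ almost everywhere.
\begin{itemize}
\item[(i)] Let the innovations be stationary ergodic martingale differences satisfying (\ref{exist}). Under (\ref{iidweight}), the finite-dimensional distributions of $Y_n$ converge to those of $G_\eta$, where $\eta=(I-N)^{-1}\varepsilon_0$. Under (\ref{mdweight}), the convergence holds in $C([0,1],\Hi)$.
\item[(ii)] Let $w$ be a measurable function on $\Sg$ with
\[
w\ge|1-d|^{-2},\qquad \operatorname{ess\,inf}\,w\,|1-d|\,(1-h)=0 .
\]
Then there are stationary ergodic martingale differences satisfying (\ref{exist}) and $\int w\sigma^2d\mu<\infty$ for which $\sup_t\|Y_n(t)\|$ is not bounded in probability.
\end{itemize}
\end{theorem}

Taking $w=|1-d|^{-2}$ gives a geometric criterion for such $N$. Conditions (\ref{exist}) and (\ref{iidweight}) imply the functional central limit theorem for all stationary ergodic martingale differences if and only if $|\operatorname{Im}d|\le C(1-h)$ almost everywhere for some $C$. In particular, they do so when $N$ is self-adjoint.

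\section{Application: Three convolution operators}\label{sec:app}

\subsection*{A one-sided kernel}
On $L_2(\R)$ let
\[
Nf(r)=\tfrac12f(r)+\tfrac12\int_0^\infty e^{-y}f(r-y)\,dy .
\]
With $U$ the Fourier transform, $d(s)=\frac12+\frac1{2(1+is)}$. Thus
\[
|1-d(s)|=\frac{|s|}{2\sqrt{1+s^2}},\qquad 1-h(s)=\frac{s^2}{2(1+s^2)} .
\]
Assume (\ref{exist}), which here means $\int(1+s^2)\sigma^2(s)\,ds<\infty$, and put $I_q=\int_{-1}^1|s|^{-q}\sigma^2(s)\,ds$. D\"uker's functional central limit theorem needs $I_4<\infty$ and a moment of order $p>2$. For i.i.d.\ innovations, the exact condition is $I_2<\infty$. For stationary ergodic martingale differences, $I_3<\infty$ is sufficient, and no condition $I_q<\infty$ with $q<3$ is sufficient.

\subsection*{The Volterra operator}
On $L_2[0,1]$ let $Af(r)=\int_0^rf(y)\,dy$ and $N=I-A$. This operator is not normal, and its spectrum is $\{1\}$. Hence $k^{-1}\le\|k^{-N}\|\le C_\delta k^{-1+\delta}$ for all $\delta>0$, and (\ref{exist}) holds whenever $E\|\varepsilon_0\|^2<\infty$.

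Since $\re\langle Af,f\rangle=\frac12|\int_0^1f|^2$, the semigroup $e^{-uA}$ is contractive. A bounded $C_0$-semigroup tends strongly to zero if the spectrum of its generator meets $i\R$ in a countable set and the adjoint of the generator has no eigenvalue on $i\R$ (Arendt and Batty, 1988; Lyubich and V\~u, 1988). As $A^*$ is injective, Theorem \ref{thm:stable} applies. For i.i.d.\ innovations, both limit theorems therefore hold exactly when $\varepsilon_0$ has absolutely continuous paths with $\varepsilon_0(0)=0$ and $E\int_0^1|\varepsilon_0'(r)|^2dr<\infty$.

\subsection*{A lattice operator with a Brownian term}
Let $\Hi$ be the space of sequences with $\sum_{k\in\Z}|v_k|^2/(1+k^2)<\infty$. Put $(Av)_k=v_{k+1}-v_{k-1}$ and $N=I-A$. Let $\eta$ have independent real standard normal coordinates, and let the innovations be independent copies of $\varepsilon_0=A\eta$.

On the unweighted space $\ell_2(\Z)$, the operator $A$ is real and skew-adjoint. So the matrix of $e^{-uA}$ is orthogonal, and $x^A\eta$ has the law of $\eta$ for every $x>0$. This gives $\|k^{-N}\varepsilon_0\|_2=\|\varepsilon_0\|_2/k$, hence (\ref{exist}). It also gives (b) with $\Gamma=\Cov(\eta)\ne0$. The matrix entries
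\[
\frac1{2\pi}\int_{-\pi}^\pi e^{-2iu\sin\omega}e^{i(k-l)\omega}\,d\omega
\]
are Bessel functions and tend to zero as $u\to\infty$, which gives (a). Thus $Y_n$ converges in $C([0,1],\Hi)$ to $G_\eta+ZB$, and $ZB\neq0$.

\section{Preliminary results}\label{sec:prelim}
From now on, constants $C$ do not depend on $n$. For $\xi\in\M$, let $\M(\xi)$ be the closure in $\M$ of the variables $L\xi$, where $L$ is a bounded real-linear operator of finite rank. This space contains $\xi$ and is invariant under bounded operators on $\Hi$. Its elements are measurable functions of $\xi$. If $\eta=f(\varepsilon_0)$, we write $\eta_j=f(\varepsilon_j)$.

Put $K_n(y)=\int_0^y(\lceil nx\rceil/n)^{-N}dx$ for $y>0$, and $K_n(y)=0$ for $y\le0$. Then $K_n$ is linear between the points $m/n$, and $K_n(m/n)=n^{-A}\sum_{k=1}^mk^{-N}$. Collecting the coefficients of $\varepsilon_j$ gives
\begin{equation}\label{repr}
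Y_n(t)=\frac1{\sqrt n}\sum_{j\in\Z}\Big[K_n\Big(t-\frac{j-1}n\Big)-K_n\Big(-\frac{j-1}n\Big)\Big]\varepsilon_j .
\end{equation}
We record two immediate facts:
\begin{equation}\label{incr}
K_n\Big(\frac mn\Big)-K_n\Big(\frac{m-1}n\Big)=\frac1m\Big(\frac mn\Big)^A,
\qquad
\sup_{1/2\le y\le1}\|K_n(y)-K_n(1)\|\le C .
\end{equation}

Let $T_u=e^{-uA}$. Let $R_u=r_u(N)$, where $r_u$ is the entire function
\[
r_u(z)=\frac1{1-z}+e^{-u(1-z)}\zr(z).
\]
The corresponding scalar identities give
\begin{equation}\label{Rid}
AR_u=I+ZT_u,\qquad \frac{d}{du}R_u=-ZT_u .
\end{equation}

\begin{lemma}\label{lem:euler}
We have $\|K_n(1)-R_{\log n}\|\le C/n$. There are operators $\Theta_m$ with $\|\Theta_m\|\le C/m$ such that, for all $m,n\ge1$,
\begin{equation}\label{expansion}
K_n(m/n)A=(I+\Theta_m)(m/n)^A+Zn^{-A}.
\end{equation}
\end{lemma}

The next lemma passes from the Riemann sums $K_n(1)$ back to the semigroup. Its second part uses that $\zr$ has no zeros in $\re z\ge1$. The connection between this fact and Riemann sums of improper integrals goes back to Wintner (1947) and Ingham (1949).

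\begin{lemma}\label{lem:tauber}
\begin{itemize}
\item[(i)] Let $\xi\in\M$ and $c=\limsup_n\|K_n(1)\xi\|_2<\infty$. Then there is $\eta\in\M(\xi)$ with $A\eta=\xi$, $\|\eta\|_2\le c$ and $\sup_{u\ge0}\|ZT_u\eta\|_2<\infty$.
\item[(ii)] Let $\eta\in\M$ and $\sup_{u\ge0}\|ZT_u\eta\|_2<\infty$. Then $\sup_{u\ge0}\|T_u\eta\|_2<\infty$. Moreover, for every $\delta>0$ there is a bounded operator $L$ on $\Hi$ with
\[
\limsup_{u\to\infty}\|T_u\eta-LZT_u\eta\|_2\le\delta .
\]
\end{itemize}
\end{lemma}

Given $\eta$, define the $\M$-valued kernels
\begin{align*}
g_n(t,x)&=\big[K_n(t-\lfloor nx\rfloor/n)-K_n(-\lfloor nx\rfloor/n)\big]\varepsilon_0,\\
g(t,x)&=\big[(t-x)_+^A-(-x)_+^A\big]\eta .
\end{align*}
Distinct innovations are uncorrelated, so (\ref{repr}) yields
\begin{equation}\label{iso}
\Cov(Y_n(s),Y_n(t))=\int_\R\Cov(g_n(s,x),g_n(t,x))\,dx .
\end{equation}

\begin{lemma}\label{lem:kernel}
Let $\eta\in\M$ satisfy $A\eta=\varepsilon_0$ and $\sup_{0<x\le1}\|x^A\eta\|_2<\infty$. Put $\rho_n=Zn^{-A}\eta$. For every $t\in[0,1]$ we have $\sup_{n,x}\|g_n(t,x)\|_2<\infty$, $\int\|g(t,x)\|_2^2\,dx<\infty$ and
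\[
\int_\R\|g_n(t,x)-g(t,x)-1_{(0,t)}(x)\rho_n\|_2^2\,dx\to0 .
\]
\end{lemma}

Tightness under second moments rests on two maximal inequalities. The first is proved by truncating at a level that depends on the scale, an idea familiar from bracketing arguments (Ossiander, 1987).

\begin{lemma}\label{lem:maxind}
Let $(f_j,F_j)$, $1\le j\le l$, be independent. Here $f_j=(f_j(m))_{1\le m\le l}$ consists of centered $\Hi$-valued variables, and
\[
\|f_j(m)\|\le F_j,\qquad \|f_j(m)-f_j(m-1)\|\le F_j/m\quad(m\ge2),\qquad EF_j^2\le s^2 .
\]
Then, with an absolute constant $C$,
\[
E\max_{m\le l}\Big\|\sum_{j=1}^mf_j(m-j+1)\Big\|^2\le Cls^2 .
\]
\end{lemma}

The second is a relative of the jump inequalities of L\'epingle (1976) and Pisier and Xu (1988). Its proof uses their greedy stopping times with a random threshold. Random thresholds also appear in Zorin-Kranich (2019).

\begin{lemma}\label{lem:maxmart}
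Let $\xi_1,\dots,\xi_l$ be complex square-integrable martingale differences, and let $\ell\ge1$. Then
\[
E\sup_c\Big|\sum_{j=1}^lc_j\xi_j\Big|^2\le25\,\ell\sum_{j=1}^lE|\xi_j|^2 ,
\]
where the supremum is over all $c\in\C^l$ with $\max_j|c_j|\le1$ and $\sum_{j<l}|c_{j+1}-c_j|\le\ell$.
\end{lemma}

We also use the following bound for independent centered $\Hi$-valued variables $y_j$, obtained by expanding the fourth power:
\begin{equation}\label{fourth}
E\Big\|\sum_jy_j\Big\|^4\le3\Big(\sum_jE\|y_j\|^2\Big)^2+\sum_jE\|y_j\|^4 .
\end{equation}

\section{Proofs of the main results}\label{sec:proofs}
Three general observations are used repeatedly.

\emph{Covariances.} If positive trace class operators converge in the weak operator topology to a trace class operator, and their traces converge to its trace, then they converge in trace norm (Simon, 2005, Chapter 2). Centered variables whose covariances converge in trace norm are tight in $\Hi$, by Chebyshev's inequality.

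\emph{Lindeberg sequences.} Call a sequence $(\phi_n)$ in a scalar or $\Hi$-valued $L_2$ space a \emph{Lindeberg sequence} if $(\|\phi_n\|-\delta\sqrt n)_+\to0$ in $L_2$ for every $\delta>0$. This is equivalent to the usual form of the condition, as in (c), because $(x-c)_+^2\le x^21\{x>c\}\le4(x-c/2)_+^2$. Lindeberg sequences form a linear space. It contains all $L_2$-convergent sequences, is invariant under bounded operators on $\Hi$, and is closed for the seminorm $\limsup_n\|\phi_n\|_{L_2}$.

\emph{Equicontinuity.} Let $\omega_\delta$ denote the modulus of continuity. Call $(Y_n)$ \emph{equicontinuous} if $\lim_{\delta\to0}\limsup_nP(\omega_\delta(Y_n)>c)=0$ for all $c>0$. Together with finite-dimensional convergence in $\Hi$, this gives convergence in $C([0,1],\Hi)$ to a continuous version of the limit. By Kolmogorov's criterion, a bound $E\|Y_n(t)-Y_n(s)\|^p\le C|t-s|^{\gamma}$ with $1<\gamma\le p$ implies equicontinuity. For polygonal lines it is enough to check this at the points $m/n$.

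Split (\ref{repr}) as $Y_n=P_n+V_n$, where $P_n$ contains the terms with $j\le-n$. For $y\ge1$ we have $\|y^{-N}\varepsilon_0\|_2\le C\|\lfloor y\rfloor^{-N}\varepsilon_0\|_2$. So each slope of the polygonal line $P_n$ has second moment at most $n^{-1}\sum_{k>n}\|(k/n)^{-N}\varepsilon_0\|_2^2\le C\tau^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{remote}
E\,\omega_\delta(P_n)^2\le C\delta\tau^2 .
\end{equation}
Thus $P_n$ is always equicontinuous. The other part is the polygonal line with
\begin{equation}\label{recent}
V_n\Big(\frac mn\Big)=\frac{\Sigma_m-\Sigma_0}{\sqrt n},\qquad
\Sigma_m=\sum_{-n<j\le m}K_n\Big(\frac{m-j+1}n\Big)\varepsilon_j .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:general}]
Suppose for the moment only that $\eta$ satisfies the assumptions of Lemma \ref{lem:kernel}. Put $\bar g(s,t)=\int_0^tg(s,x)\,dx$. By that lemma and (\ref{iso}),
\begin{equation}\label{covexp}
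\begin{split}
\Cov(Y_n(s),Y_n(t))={}&\Cov(G_\eta(s),G_\eta(t))+\min(s,t)\Cov(\rho_n)\\
&+\Cov(\bar g(s,t),\rho_n)+\Cov(\rho_n,\bar g(t,s))+o(1)
\end{split}
\end{equation}
in trace norm. If $\rho_n\to0$ weakly in $\M$, the two mixed terms tend to zero in the weak operator topology, and so do their traces. The lemma also shows, for $t>0$, that
\begin{equation}\label{lindeq}
\begin{split}
&(g_n(t,\cdot))\text{ is a Lindeberg sequence in }L_2(dx\otimes P)\\
&\text{if and only if }(\rho_n)\text{ is a Lindeberg sequence in }\M .
\end{split}
\end{equation}
The first of these properties is exactly Lindeberg's condition for the summands in (\ref{repr}).

\subsubsection*{Convergence of the finite-dimensional distributions}
Assume (ii). By (a), $\eta$ is the weak limit of $\eta-x^A\eta=\int_x^1y^{-N}\varepsilon_0\,dy$. So $\eta$ is unique and belongs to $\M(\varepsilon_0)$. By (b), Lemma \ref{lem:kernel} applies. The sequence $(\rho_n)$ is a weakly null Lindeberg sequence, and $\Cov(\rho_n)\to Z\Gamma Z^*$ in trace norm.

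By (\ref{covexp}), the covariances of $Y_n$ converge weakly, with their traces, to those of $G_\eta+ZB$. Hence the second moments converge, and $(Y_n(t))$ is tight for each $t$. By (\ref{lindeq}) and Lindeberg's theorem, every finite sum $\sum_i(Y_n(t_i),v_i)$ has the required normal limit. This proves (i) and identifies $Y$.

If $Z\Gamma Z^*=0$, then $\|ZT_u\eta\|_2\to0$. Lemma \ref{lem:tauber}(ii) then gives $\|T_u\eta\|_2\to0$, so $\Gamma=0$.

\subsubsection*{Necessity}
Assume (i). Then $(\|Y_n(t)\|^2)_n$ is uniformly integrable for each $t$. So all the operators $\Cov(Y_n(s),Y_n(t))$ converge weakly to those of $Y$. By (\ref{iso}) and (\ref{incr}),
\[
E\|Y_n(1)\|^2\ge\int_0^{1/2}\|g_n(1,x)\|_2^2\,dx
\ge\tfrac12\big(\|K_n(1)\varepsilon_0\|_2-C\|\varepsilon_0\|_2\big)_+^2 .
\]
Thus $K_n(1)\varepsilon_0$ is bounded in $\M$. The two parts of Lemma \ref{lem:tauber} provide $\eta\in\M(\varepsilon_0)$ satisfying the assumptions of Lemma \ref{lem:kernel}.

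For $0<\delta<\frac12$ put $L_\delta=\int_0^\delta\int_{1-\delta}^1(y-x)^{-N}dy\,dx$. Since $\delta^{-2}L_\delta\to I$ as $\delta\to0$, we can fix $\delta$ with $L_\delta$ invertible. As $g(\delta,x)=0$ for $x>\delta$, formula (\ref{covexp}) shows that
\[
\Cov\big(Y_n(\delta),Y_n(1)-Y_n(1-\delta)\big)-\Cov(\rho_n,L_\delta\varepsilon_0)
\]
converges. Therefore $E[(\rho_n,v)(\varepsilon_0,w)]$ converges for all $v,w\in\Hi$. The sequence $(\rho_n)$ is bounded in $\M(\varepsilon_0)$, and the variables $(\varepsilon_0,w)v$ span a dense subspace of $\M(\varepsilon_0)$. So $\rho_n$ converges weakly to some $\rho\in\M(\varepsilon_0)$.

Since
\begin{equation}\label{interp}
\|Zx^A\eta-\rho_{\lfloor1/x\rfloor}\|_2\le Cx,\qquad 0<x\le1,
\end{equation}
also $Zx^A\eta\to\rho$ weakly as $x\downarrow0$. It follows that $a^A\rho=\rho$ for every $a>0$. Hence $A\rho=0$ and $Z\rho=-\rho$. We now replace $\eta$ by $\eta+\rho$. This preserves the assumptions of Lemma \ref{lem:kernel} and replaces $\rho_n$ by $\rho_n-\rho$. So we may assume that $\rho_n\to0$ weakly.

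By (\ref{covexp}) with $s=t=1$, the operators $\Cov(\rho_n)$ converge weakly, with their traces, to $\Cov(Y(1))-\Cov(G_\eta(1))$. Hence they converge in trace norm.

Fix $v\in\Hi$. By Lemma \ref{lem:kernel}, the independent summands of $(Y_n(1),v)$ have variances that are uniformly $O(1/n)$. Their sum converges to a normal law, with convergence of the variance. Feller's converse to Lindeberg's theorem shows that they satisfy Lindeberg's condition; if the limit variance is zero, this is trivial. As in (\ref{lindeq}), $((\rho_n,v))_n$ is a Lindeberg sequence. By trace norm convergence, $\sup_n\|\rho_n-\Pi\rho_n\|_2$ can be made arbitrarily small with a finite rank orthogonal projection $\Pi$. So $(\rho_n)$ is a Lindeberg sequence.

In view of (\ref{interp}), we have proved (a), (b) and (c) with $Z\eta$ in place of $\eta$. Each of these properties is preserved by bounded operators on $\Hi$. Each also passes to a bounded family that can be approximated arbitrarily well in the seminorm $\limsup_{x\downarrow0}\|\cdot\|_2$. For (b) this follows from the Cauchy criterion, because $\Cov(\xi)-\Cov(\xi')$ has trace norm at most $\|\xi-\xi'\|_2(\|\xi\|_2+\|\xi'\|_2)$. Lemma \ref{lem:tauber}(ii) therefore transfers all three properties to $\eta$.

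\subsubsection*{Tightness}
By (\ref{remote}) it is enough to treat $V_n$. Under the first condition in (\ref{tightcond}), formulas (\ref{expansion}) and (\ref{incr}) give, for $1\le m\le2n$,
\[
\|K_n(\tfrac mn)A\eta\|_p\le C,\qquad \|(K_n(\tfrac mn)-K_n(\tfrac{m-1}n))A\eta\|_p\le C/m .
\]
So $\Sigma_{m+q}-\Sigma_m$ is a sum of independent centered terms $y_j$, of which $q$ have $L_p$ norm at most $C$. The others have norms at most $C\min(1,q/i)$, $i=1,2,\dots$ The Marcinkiewicz--Zygmund inequality in $\Hi$ gives $\|\sum y_j\|_p^2\le C\sum\|y_j\|_p^2\le Cq$. Hence $E\|V_n(t)-V_n(s)\|^p\le C|t-s|^{p/2}$, and $V_n$ is equicontinuous.

Under the second condition, put $\eta^*=\sup_{0<x\le1}\|x^A\eta\|$. For $b>0$ let $\eta'$ and $\eta''$ be the centered versions of $\eta1\{\eta^*\le b\}$ and $\eta1\{\eta^*>b\}$. The decomposition $\varepsilon_j=A\eta_j'+A\eta_j''$ splits the finite sums (\ref{recent}) as $V_n=V_n^{(1)}+V_n^{(2)}$. Since $\|x^A\eta'\|\le2b$ for $x\le1$, the preceding paragraph shows that $V_n^{(1)}$ is equicontinuous. By (\ref{expansion}) and (\ref{incr}), Lemma \ref{lem:maxind} applies, after a shift of indices, with
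\[
l=2n,\qquad f_j(m)=K_n(m/n)A\eta_j'',\qquad F_j=C\sup_{0<x\le1}\|x^A\eta_j''\| .
\]
It gives
\[
\sup_nE\sup_t\|V_n^{(2)}(t)\|^2\le CE\big[(\eta^*)^21\{\eta^*>b\}\big],
\]
with $C$ independent of $b$. Letting $b\to\infty$ shows that $V_n$ is equicontinuous.

\subsubsection*{Gaussian innovations}
If centered Gaussian variables converge in distribution in a Hilbert space, then the limit is centered Gaussian and the second moments converge. So convergence in $C([0,1],\Hi)$ implies (i), hence (a) and (b). Conversely, (a) gives $\eta\in\M(\varepsilon_0)$, so $\eta$ is Gaussian. Then (b) bounds $E\|x^A\eta\|^4$ for $x\le1$, which implies (c) and (\ref{tightcond}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:stable}]
Write $T_u=T_{u-\log n}\,n^{-A}$ with $n=\lfloor e^u\rfloor$. This shows that $T_u\to0$ strongly. Hence $A$ is injective, and $\sup_{u\ge0}\|T_u\|<\infty$ by the uniform boundedness principle.

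Assume (iv). Then $\eta=A^{-1}\varepsilon_0$ is centered, and $\|x^A\eta\|_2\to0$ by dominated convergence. So (a), (b) and (c) hold with $\Gamma=0$, and so does the second condition in (\ref{tightcond}). Theorem \ref{thm:general} gives (iii) with limit $G_\eta$. Clearly (iii) implies (ii), and (ii) implies (i).

Assume (i). Let $\tilde\varepsilon_j=\varepsilon_j-\varepsilon_j'$, where $(\varepsilon_j')$ is an independent copy of $(\varepsilon_j)$, and let $\tilde Y_n$ be the corresponding process. Choose $c>0$ with $P(\|\tilde Y_n(1)\|>c)\le1/100$ for all $n$. Fix $b>0$ and put
\[
\xi_j=\tilde\varepsilon_j1\{\|\tilde\varepsilon_j\|\le b\},\qquad
\Lambda_n=\frac1{\sqrt n}\sum_{j=1}^{\lceil n/2\rceil}K_n\Big(1-\frac{j-1}n\Big)\xi_j .
\]
Keep $\tilde\varepsilon_j$ if $1\le j\le\lceil n/2\rceil$ and $\|\tilde\varepsilon_j\|\le b$, and change its sign otherwise. This preserves the joint law and turns $\tilde Y_n(1)$ into $2\Lambda_n-\tilde Y_n(1)$. Therefore $P(\|\Lambda_n\|>c)\le1/50$.

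By (\ref{incr}), $\|K_n(y)\|\le C(1+\log n)$ for $y\le1$. So for large $n$ all summands of $\Lambda_n$ have norm at most $c$. Suppose that $E\|\Lambda_n\|^2>2c^2$ for such an $n$. Then (\ref{fourth}) gives $E\|\Lambda_n\|^4\le4(E\|\Lambda_n\|^2)^2$, and the Paley--Zygmund inequality gives $P(\|\Lambda_n\|>c)\ge1/16$. This is a contradiction. Using (\ref{incr}) again, we conclude that
\[
\limsup_n\|K_n(1)\xi_0\|_2\le2c+C\|\tilde\varepsilon_0\|_2=:c',
\]
where $c'$ does not depend on $b$.

By Lemma \ref{lem:tauber}(i), $\xi_0$ lies almost surely in the range of $A$, and $\|A^{-1}\xi_0\|_2\le c'$. Letting $b\to\infty$ gives the same for $\tilde\varepsilon_0$. Finally, $\eta=E(A^{-1}\tilde\varepsilon_0\mid\varepsilon_0)$ is square-integrable and satisfies $A\eta=\varepsilon_0$. This is (iv).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mart}]
We identify $\Hi$ with $L_2(\Sg,\mu)$, where $\mu$ is $\sigma$-finite, and write $a=1-d$ and $\alpha=1-h$.

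\subsubsection*{Convergence of the finite-dimensional distributions}
Under (\ref{iidweight}), $\eta=A^{-1}\varepsilon_0$ belongs to $\M$, and $\|x^A\eta\|_2\to0$ as $x\downarrow0$. As before, $\eta\in\M(\varepsilon_0)$. Since $\|\rho_n\|_2\to0$, Lemma \ref{lem:kernel} gives $g_n(t,\cdot)\to g(t,\cdot)$ in $L_2(\R;\M(\varepsilon_0))$.

Given $\delta>0$, approximate $g(t,\cdot)$ within $\delta$ by a finite sum $\sum_i1_{I_i}L_i\varepsilon_0$, with bounded intervals $I_i$ and finite rank operators $L_i$. By orthogonality of martingale differences,
\[
\limsup_n\Big\|Y_n(t)-\frac1{\sqrt n}\sum_i\ \sum_{j:\,(j-1)/n\in I_i}L_i\varepsilon_j\Big\|_2\le\delta .
\]
Do this for finitely many $t$. The normalized partial sums of stationary ergodic square-integrable martingale differences in $\R^k$ converge to a Brownian motion with the same covariance. This is the Billingsley--Ibragimov invariance principle; see Billingsley (1968, Theorem 23.1), and Ethier and Kurtz (1986, Theorem 7.1.4) for vectors. So the approximants converge jointly to a centered Gaussian vector, whose covariances are given by (\ref{iso}) with the step kernels in place of $g_n$. As $\delta\to0$, these covariances converge in trace norm to those of $G_\eta$. The claim follows.

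\subsubsection*{Tightness}
Conditional expectations on $L_2(\Omega;L_2(\mu))=L_2(\mu;L_2(\Omega))$ act separately for each $s$. So for almost every $s$, the sequence $(\varepsilon_j(s))_j$ consists of martingale differences with variance $\sigma^2(s)$.

The operator $K_n(m/n)$ is multiplication by $\kappa_m=n^{-a}\sum_{k=1}^mk^{a-1}$. Put $\kappa_m=0$ for $m\le0$. By (\ref{expansion}) and direct summation, almost everywhere,
\[
\max_{m\le2n}|\kappa_m|\le\frac C{|a|},\qquad
\sum_{m\le2n}|\kappa_m-\kappa_{m-1}|=n^{-\alpha}\sum_{k=1}^{2n}k^{\alpha-1}\le\frac2\alpha .
\]
Lemma \ref{lem:maxmart} with $\ell=|a(s)|/\alpha(s)$ therefore gives
\[
E\max_{0\le m\le n}|\Sigma_m(s)|^2\le\frac{Cn\sigma^2(s)}{|a(s)|\alpha(s)} .
\]
Integrating over $s$ and adding (\ref{remote}) with $\delta=1$, we obtain
\begin{equation}\label{mdmax}
E\sup_t\|Y_n(t)\|^2\le C\int_\Sg\Big(\frac1{|a|\alpha}+\frac1{2h-1}\Big)\sigma^2\,d\mu ,
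\end{equation}
where $C$ depends only on $N$.

Assume (\ref{mdweight}) and let $0<\alpha_0<\frac12$. Apply (\ref{mdmax}) to the innovations $1\{\alpha<\alpha_0\}\varepsilon_j$. This shows that $\sup_nE\sup_t\|1\{\alpha<\alpha_0\}Y_n(t)\|^2\to0$ as $\alpha_0\to0$. For the remaining part $\hat Y_n=1\{\alpha\ge\alpha_0\}Y_n$, stationarity and (\ref{mdmax}) give
\[
\|\hat Y_n(\tfrac{m+q}n)-\hat Y_n(\tfrac mn)\|_2=\|(q/n)^H\hat Y_q(1)\|_2\le C(q/n)^{1/2+\alpha_0}.
\]
So $\hat Y_n$ is equicontinuous for every $\alpha_0$, and hence so is $Y_n$. This proves (i).

\subsubsection*{Optimality of the weight}
We construct innovations in which the sign of each nonzero term determines the waiting time until the next one. The waiting times are chosen so that the rotation of the kernel cancels the signs.

Fix $M\ge8$ with $|a|\le M$ almost everywhere, and put $r_0=e^{-\pi/M}$. Fix an integer $p\ge1$ with $r_0^{2p-1}/(1-r_0^{2p})\le1/M$, and let $c_0=\frac12e^{-(2p+1)\pi}\cos1$.

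\emph{Step 1: aligning signs.} Let $z_*=\alpha_*+i\theta$ with $0<\alpha_*\le|\theta|\le M$. Put $\ell=\lfloor|\theta|/\alpha_*\rfloor$ and $r=e^{-\pi/|\theta|}\le r_0$. Given signs $e_1,\dots,e_\ell$, define
\[
\gamma_k=\begin{cases}r^{2pk},&e_k=1,\\ r^{2pk+1},&e_k=-1,\end{cases}
\qquad y_k=\gamma_k+\dots+\gamma_\ell .
\]
Then
\[
\gamma_k^{i\theta}=e_k,\qquad 1\le\frac{y_k}{\gamma_k}\le1+\frac1M,\qquad y_1\le\frac18,\qquad
y_k^{\alpha_*}\ge e^{-(2p+1)\pi}.
\]
So the argument of $e_ky_k^{z_*}$ lies in $[-1,1]$, and $\re\sum_ke_ky_k^{z_*}\ge2c_0\ell$.

Put $m_k=\lceil n\gamma_k\rceil+\dots+\lceil n\gamma_\ell\rceil$ and $\phi_{n,m}(z)=zn^{-z}\sum_{j=1}^mj^{z-1}$. The scalar case of (\ref{expansion}) gives $\phi_{n,m_k}(z_*)\to y_k^{z_*}$ as $n\to\infty$. There are only finitely many choices of signs. We can therefore fix an arbitrarily large multiple $n$ of $4$, and then an open disc $O$ around $z_*$, such that for all choices of signs and all $z\in O$,
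\begin{equation}\label{align}
m_1\le\frac n4,\qquad \Big|\sum_{k=1}^\ell e_k\phi_{n,m_k}(z)\Big|\ge c_0\ell,\qquad |z|\le3\ell\re z .
\end{equation}
The last requirement can be met because $|z_*|/\alpha_*<\ell+2$.

\emph{Step 2: scalar martingale differences.} A \emph{block} is built from independent fair signs $e_0,e_1,\dots,e_\ell$ and an independent length, equal to $n/4$ or $n/4+1$ with equal probabilities. At the positions
\[
x_k=1+\sum_{q<k}\lceil n\gamma_q\rceil=m_1-m_k+1,\qquad 1\le k\le\ell,
\]
it takes the values $\lambda e_0e_k$, where $\lambda^2=(n/4+1/2)/\ell$. Elsewhere it is zero. Note that $x_k$ depends only on $e_1,\dots,e_{k-1}$.

Concatenate independent blocks. Reveal $e_0$ at position $1$ and $e_k$ at position $x_k$, and decide the length on leaving position $n/4$. The current position and the signs revealed in the current block form a finite Markov chain. It is irreducible on its reachable states, and aperiodic because both lengths occur. Its stationary two-sided version is therefore mixing. Let $\xi_j$ be the value at time $j$ in this version. Every nonzero value contains a fresh fair sign, so the $\xi_j$ are martingale differences for the filtration of the chain. The choice of $\lambda$ gives $E\xi_j^2=1$.

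\emph{Step 3: the innovations.} For $\nu\ge1$ let $\delta_\nu=2^{-\nu}/(4M)$. The set $\Sg_\nu=\{w|a|\alpha<\delta_\nu\}$ has positive measure. Since $w\ge|a|^{-2}$, we have $\alpha<\delta_\nu|a|$ on $\Sg_\nu$. Thus $h>3/4$ and $0<\alpha\le|\operatorname{Im}a|\le M$ almost everywhere on $\Sg_\nu$.

For almost every $s\in\Sg_\nu$, the point $a(s)$ lies in the essential range of $a$ restricted to $\Sg_\nu$. Apply Steps 1 and 2 with $z_*$ equal to such a point. This gives $\ell_\nu$, $n_\nu\ge\nu$, $O_\nu$, $\lambda_\nu$ and sequences $\xi^{(\nu)}$, whose chains we take to be independent. Choose a unit vector $\psi_\nu\in\Hi$ that vanishes outside $\Sg_\nu\cap a^{-1}(O_\nu)$. Put
\[
\eta_j=\sum_{\nu\ge1}\frac{\nu}{\sqrt{\ell_\nu}}\,\xi_j^{(\nu)}\psi_\nu,\qquad \varepsilon_j=A\eta_j .
\]
Where $\psi_\nu\ne0$, (\ref{align}) gives $1\le w|a|^2\le3\ell_\nu\delta_\nu$. Consequently
\[
\sum_\nu\frac{\nu^2}{\ell_\nu}\le\sum_\nu\frac{\nu^2}{\ell_\nu}\int w|a|^2|\psi_\nu|^2d\mu\le3\sum_\nu\nu^2\delta_\nu<\infty .
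\]
So the series for $\eta_j$ converges in $\M$, and the middle expression equals $\int w\sigma^2d\mu$. Condition (\ref{exist}) holds because $h>3/4$ where $\sigma\neq0$. The $\varepsilon_j$ are stationary martingale differences for the joint filtration of the chains. They are ergodic because a countable product of mixing systems is mixing.

\emph{Step 4: the supremum is unbounded.} Fix $\nu$ and write $n=n_\nu$. Consider the first block of $\xi^{(\nu)}$ that starts at a time $\beta\ge1$. Then $\beta\le n/4+1$, so the random time $m=\beta+m_1-1$ is at most $n$. The $k$-th nonzero value of this block occurs at $j=\beta+x_k-1$, and $m-j+1=m_k$. By (\ref{repr}), the block contributes
\[
\Xi=e_0\,\frac{\nu\lambda_\nu}{\sqrt{n\ell_\nu}}\sum_{k=1}^{\ell_\nu}e_k\,\phi_{n,m_k}(a)\,\psi_\nu
\]
to $Y_n(m/n)$. Since $\lambda_\nu^2\ge n/(4\ell_\nu)$, (\ref{align}) gives $\|\Xi\|\ge c_0\nu/2$.

Changing the sign $e_0$ of this block preserves the joint law. It changes $\Xi$ to $-\Xi$, and leaves $m$ and $Y_n(m/n)-\Xi$ unchanged. As $\max(\|v+\Xi\|,\|v-\Xi\|)\ge\|\Xi\|$ for every $v$, we obtain
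\[
P\Big(\sup_t\|Y_{n_\nu}(t)\|\ge c_0\nu/2\Big)\ge\frac12\qquad\text{for all }\nu .
\]
This proves (ii).
\end{proof}

\appendix
\section{Proofs of the preliminary results}

\begin{proof}[Proof of Lemma \ref{lem:euler}]
The Euler--Maclaurin formula (Edwards, 1974, Section 6.4), taken to a sufficiently high order, gives
\[
\sum_{k=1}^nk^{-z}=\frac{n^{1-z}}{1-z}+\zr(z)+O(n^{-\re z})
\]
uniformly on compact subsets of $\C\setminus\{1\}$. So the entire function $n^{z-1}\sum_{k\le n}k^{-z}-r_{\log n}(z)$ is $O(1/n)$ on the circle $|z|=\|N\|+2$. Cauchy's formula for functions of $N$ proves the first assertion.

By (\ref{Rid}), it follows that $K_m(1)A=I+Zm^{-A}+\Theta_m$, where $\Theta_m$ is a function of $N$ with $\|\Theta_m\|\le C/m$. Since $K_n(m/n)=(m/n)^AK_m(1)$, we get (\ref{expansion}).
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tauber}]
(i) For $\log n\le u\le\log(n+1)$, (\ref{Rid}) gives
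\[
R_u\xi-R_{\log n}\xi=-\int_0^{u-\log n}T_v(AR_{\log n}\xi-\xi)\,dv .
\]
By Lemma \ref{lem:euler}, $R_{\log n}\xi$ is bounded, so the right side is $O(1/n)$ in $\M$. Thus $R_u\xi$ is bounded for $u\ge0$, and $\limsup_u\|R_u\xi\|_2=c$.

Let $\eta$ be a weak limit of the averages $b^{-1}\int_0^bR_u\xi\,du$ along a sequence $b\to\infty$. Then $\eta\in\M(\xi)$ and $\|\eta\|_2\le c$. By (\ref{Rid}),
\[
\frac1b\int_0^bAR_u\xi\,du=\xi-\frac{R_b\xi-R_0\xi}{b}\longrightarrow\xi .
\]
So $A\eta=\xi$, and $ZT_u\eta=R_u\xi-\eta$ is bounded.

(ii) Call a bounded operator commuting with $A$ \emph{admissible} if assertion (ii) holds, for all $\eta$, with that operator in place of $Z$. Invertible operators commuting with $A$ are admissible. A product $Z_1Z_2$ of admissible operators is admissible. Indeed, if $Z_1Z_2T_u\eta$ is bounded, then so are $T_uZ_2\eta$ and $T_u\eta$. We approximate $T_u\eta$ by $L_2T_uZ_2\eta$ within $\delta/2$, and then $T_uZ_2\eta$ by $L_1Z_1Z_2T_u\eta$ within $\delta/(2+2\|L_2\|)$.

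The entire function $(1-z)\zr(z)$ has finitely many zeros in $|z|\le\|N\|$. By the Euler product and the theorem of Hadamard and de la Vall\'ee Poussin, none of them has $\re z\ge1$. Hence $Z$ is the product of an invertible function of $N$ and finitely many factors $A-\lambda I$ with $\re\lambda>0$. It remains to show that such a factor is admissible.

Suppose that $f(u)=(A-\lambda I)T_u\eta$ is bounded for $u\ge0$. Integrating the derivative of $v\mapsto e^{-\lambda v}T_{u-v}\eta$ gives
\[
T_u\eta=e^{-\lambda u}\eta-\int_0^ue^{-\lambda v}f(u-v)\,dv .
\]
So $T_u\eta$ is bounded. Moreover $f(u-v)=e^{vA}f(u)$. With $L=-\int_0^be^{-\lambda v}e^{vA}dv$ we obtain
\[
\limsup_{u\to\infty}\|T_u\eta-Lf(u)\|_2\le\frac{e^{-b\re\lambda}}{\re\lambda}\,\sup_{u\ge0}\|f(u)\|_2 ,
\]
which is at most $\delta$ for large $b$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kernel}]
By (\ref{expansion}) and linear interpolation, $K_n(y)\varepsilon_0-\rho_n\to y^A\eta$ in $\M$, locally uniformly in $y>0$. Also, $K_n(y)\varepsilon_0$ is bounded in $\M$, uniformly in $n$ and $y\le2$. So the integrand in the lemma tends to zero for $x\notin\{0,t\}$; for $x<0$ the two terms $\rho_n$ cancel.

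All three terms of the integrand vanish for $x\ge1$ and are uniformly bounded for $-1\le x\le1$. For $x<-1$, both $g_n(t,x)$ and $g(t,x)$ are integrals, over an interval of length $t$, of variables $y^{-N}\varepsilon_0$ with $|x|\le y\le4|x|$. Their norms are therefore at most $C\|\lfloor|x|\rfloor^{-N}\varepsilon_0\|_2$. By (\ref{exist}), this function of $x$ is bounded and square-integrable on $(-\infty,-1)$. Dominated convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maxind}]
By scaling we may assume $s^2=1/l$. For integers $r\ge0$ with $2^r\le l$, put $\delta_r=2^r/l$. The term $f_j(m-j+1)$ has \emph{level} $r$ if $2^r\le m-j+1<2^{r+1}$. We call it \emph{small} if $F_j\le\delta_r^{1/4}$, and \emph{large} otherwise.

\emph{Small terms.} Fix $r$. Put $\Delta_j(2^r)=f_j(2^r)$ and $b_{2^r}=1$. For $2^r<q<2^{r+1}$ with $q\le l$, put $\Delta_j(q)=f_j(q)-f_j(q-1)$ and $b_q=1/q$. Then $\sum_qb_q\le2$. The small terms of level $r$ add up to
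\[
\sum_qb_q\sum_{j\in I(m,q)}y_{j,q},\qquad y_{j,q}=b_q^{-1}\Delta_j(q)\,1\{F_j\le\delta_r^{1/4}\},
\]
where $I(m,q)=\{j\ge1:q\le m-j+1<2^{r+1}\}$ is an interval of at most $2^r$ integers.

Since $\Delta_j(q)$ is centered and $\|\Delta_j(q)\|\le b_qF_j$, we have
\[
\|Ey_{j,q}\|\le\delta_r^{-1/4}/l,\qquad E\|y_{j,q}\|^2\le1/l,\qquad E\|y_{j,q}\|^4\le\delta_r^{1/2}/l .
\]
The means contribute at most $\delta_r^{3/4}$ to the sum over any such interval. Divide $\{1,\dots,l\}$ into at most $2/\delta_r$ consecutive blocks of length $2^r$, the last possibly shorter. Each interval meets at most two blocks. Doob's inequality in each block and (\ref{fourth}) give
\[
E\max_{|I|\le2^r}\Big\|\sum_{j\in I}(y_{j,q}-Ey_{j,q})\Big\|^4\le\frac C{\delta_r}\big(\delta_r^2+\delta_r^{3/2}\big)\le C\delta_r^{1/2},
\]
where the maximum is over intervals. So the maximum over $m$ of the contribution of level $r$ has $L_2$ norm at most $C\delta_r^{1/8}$. The sum over $r$ is bounded by an absolute constant.

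\emph{Large terms.} A large term satisfies $m-j<2lF_j^4$. For $i\ge0$ let
\[
J_i=\{j:2^{-i-1}<F_j\le2^{-i}\},\qquad
Q_i=\max_m\#\{j\in J_i:0\le m-j<2l\,16^{-i}\}.
\]
For every $m$, the norms of the large terms add up to at most
\[
\sum_jF_j1\{F_j>1\}+\sum_{i\ge0}2^{-i}Q_i .
\]
The first sum has second moment at most $\sum_jEF_j^2+(\sum_jEF_j^2)^2\le2$. Next, $Q_i(Q_i-1)$ is at most the number of pairs $(j,k)\in J_i^2$ with $0<|j-k|<2l\,16^{-i}$. Since $P(j\in J_i)\le4^{i+1}/l$, independence gives
\[
EQ_i(Q_i-1)\le l\cdot4l\,16^{-i}\cdot16^{i+1}/l^2=64 .
\]
As $Q_i^2\le2Q_i(Q_i-1)+1$, we get $EQ_i^2\le129$. So the second sum is also bounded in $L_2$ by an absolute constant.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:maxmart}]
Let $M_j=\xi_1+\dots+\xi_j$, and start with $M_0=0$, $t_0=0$ and $Q_0=0$. Define recursively
\begin{gather*}
t_{i+1}=\min\{j:t_i<j\le l,\ |M_j-M_{t_i}|>Q_i/\sqrt\ell\},\\
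\Delta_{i+1}=M_{t_{i+1}}-M_{t_i},\qquad Q_{i+1}^2=Q_i^2+|\Delta_{i+1}|^2 .
\end{gather*}
If the set is empty, put $t_{i+1}=\infty$ and $\Delta_{i+1}=0$. The $t_i$ are stopping times. By optional stopping, $Q=Q_l$ satisfies
\[
EQ^2\le\sum_iE|M_{t_{i+1}\wedge l}-M_{t_i\wedge l}|^2\le E|M_l|^2 .
\]

If $t_{i+1}<\infty$, then $Q_{i+1}+Q_i\le2Q_i+|\Delta_{i+1}|\le3\sqrt\ell\,|\Delta_{i+1}|$. It follows that $|\Delta_{i+1}|\le3\sqrt\ell\,(Q_{i+1}-Q_i)$. Put $M_j'=M_{t_i}$ for $t_i\le j<t_{i+1}$. Then $M'$ has total variation at most $3\sqrt\ell\,Q$, and $|M_j-M_j'|\le Q/\sqrt\ell$ for all $j$.

We bound the increments of $M'$ directly, and use summation by parts for those of $M-M'$. For every $c$ as in the lemma, this gives
\[
\Big|\sum_jc_j\xi_j\Big|\le3\sqrt\ell\,Q+(1+\ell)\frac Q{\sqrt\ell}\le5\sqrt\ell\,Q .
\]
Taking the supremum over $c$, squaring and taking expectations proves the lemma.
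\end{proof}

\end{document}
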